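# The Recursive Fréchet Mean on Non-Positively Curved Manifolds Is Dominated in Distribution by the Euclidean Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fréchet mean of manifold-valued data can be estimated in one pass, by moving the current estimate along a geodesic towards each new sample. Under non-positive curvature, the mean squared error of this estimator is known to be at most that of the arithmetic mean of the samples lifted to the tangent space at the true mean. We extend this comparison from the second moment to the whole tail of the error. The resulting inequality has explicit universal constants. It holds for every sample size and every distribution, with no moment assumption and no dependence on dimension or curvature. Almost sure rates transfer as well, with no loss in the constant for regular normalizations. For general Hadamard spaces we determine, up to universal constants, the worst error tail compatible with a given law of the distance to the mean. We also prove a Bernstein inequality with sharp leading terms, the upper half of the law of the iterated logarithm, and the Marcinkiewicz–Zygmund law. Examples with $2\times2$ positive-definite matrices show that the second moment is the only one for which the comparison holds with constant one.

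**Key words:** Inductive mean, Fréchet expectation, tail comparison, Hadamard space, law of the iterated logarithm

## 1 Introduction

Covariance descriptors, diffusion tensors and phylogenetic trees all take values in spaces of non-positive curvature. When such data arrive as a stream, it is natural to average them recursively. The user then needs confidence radii, and needs to know how the error behaves along the stream and under heavy tails. For the arithmetic mean these questions have precise answers. The purpose of this paper is to show that the corresponding upper bounds are inherited by the recursive geodesic average.

Let $\mathscr M$ be a Hadamard manifold, that is, a complete, simply connected Riemannian manifold of non-positive sectional curvature. Let $\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. samples with Fréchet mean $\mathbf m$. The recursive estimator starts at $\mathbf m_1=\mathbf x_1$, and $\mathbf m_k$ is obtained by travelling the fraction $1/k$ of the geodesic from $\mathbf m_{k-1}$ to $\mathbf x_k$. Its Euclidean counterpart is
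$$\bar X_n=\frac1n\sum_{i=1}^n \mathbf{Log}_{\mathbf m}(\mathbf x_i).$$
Cheng, Ho, Salehian and Vemuri [1, Theorem 1] prove that $\mathbf m_n\to\mathbf m$ in probability by showing that
$$\mathbf E\,d^2(\mathbf m_n,\mathbf m)\le \frac{\mathbf{Var}(\mathbf x)}{n}=\mathbf E\,|\bar X_n|^2. \tag{1}$$
Sturm [2] had proved the same bound in all Hadamard spaces. Later deviation inequalities [3–6] treat particular classes of distributions and are expressed through a few parameters, such as the variance and the radius of the support.

Our main result (Theorem 1) compares the two errors directly. For all $n\ge1$ and $t>0$,
$$\mathbf{Pr}\{d(\mathbf m_n,\mathbf m)>690\,t\}\le 18\,\mathbf{Pr}\{|\bar X_n|>t\}. \tag{2}$$
For running maxima the constants are $23$ and $2$. Any base point may be used in place of $\mathbf m$, so that not even a first moment is needed. Thus every upper bound on the tails or moments of a Euclidean sample mean is, up to these constants, a bound for the recursive estimator.

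For the non-recursive sample Fréchet mean $\hat{\mathbf m}_n$ such a comparison is immediate, because strong convexity gives $d(\hat{\mathbf m}_n,\mathbf m)\le|\bar X_n|$ for every sample. The recursive estimator obeys no such inequality: $\bar X_3$ may vanish while $\mathbf m_3\ne\mathbf m$. Each update is no farther from $\mathbf m$ than its Euclidean model, but curvature also changes the direction of the error, and the new direction interacts with later samples. We deal with this by letting an adversary choose the direction at every step. A stopping argument then shows that the adversary gains only constant factors.

Section 2 proves (2) and gives versions for singular spaces and for almost sure convergence. Section 3 compares the results with earlier work. Section 4 shows that (1) becomes false if the exponent $2$ is replaced by any other, so that some loss in the constants of (2) is unavoidable.

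## 2 Algorithm and Convergence Analysis

Throughout, $(\mathscr M,d)$ is a separable Hadamard space. This is a complete geodesic metric space in which the point $\mathbf x\#_t\mathbf y$ at parameter $t\in[0,1]$ on the geodesic from $\mathbf x$ to $\mathbf y$ satisfies
$$d^2(\mathbf x\#_t\mathbf y,\mathbf z)\le(1-t)d^2(\mathbf x,\mathbf z)+t\,d^2(\mathbf y,\mathbf z)-t(1-t)d^2(\mathbf x,\mathbf y)\qquad(\mathbf z\in\mathscr M). \tag{3}$$
Hadamard manifolds are examples, and we say explicitly when a manifold structure is required.

A random point $\mathbf x$ is *integrable* if $\mathbf E\,d(\mathbf z,\mathbf x)<\infty$. Its Fréchet mean $\mathbf m$ is then the unique minimizer of $\mathbf y\mapsto\mathbf E[d^2(\mathbf y,\mathbf x)-d^2(\mathbf z,\mathbf x)]$, which does not depend on $\mathbf z$ [2, Proposition 4.3].

### 2.1 The Recursive Estimator and Its Euclidean Counterpart

Let $\mathbf x,\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. and fix a base point $\mathbf z\in\mathscr M$. The estimator is
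$$\mathbf m_0=\mathbf z,\qquad \mathbf m_k=\mathbf m_{k-1}\#_{1/k}\,\mathbf x_k .$$
For $k\ge1$ it does not depend on $\mathbf z$. It is called iFEE in [1] and the inductive mean in [2]. Put
$$r(\mathbf x)=d(\mathbf z,\mathbf x),\qquad \xi_{\mathbf y}(\mathbf x)=r(\mathbf x)\cos\angle_{\mathbf z}(\mathbf y,\mathbf x),$$
where $\angle_{\mathbf z}$ is the Alexandrov angle, and $\xi_{\mathbf y}(\mathbf x)=0$ if $\mathbf x=\mathbf z$ or $\mathbf y=\mathbf z$. The function $\xi$ is jointly Borel [7, II.3.3], and $|\xi_{\mathbf y}|\le r$. We often write $r$ and $\xi_{\mathbf y}$ for the random variables $r(\mathbf x)$ and $\xi_{\mathbf y}(\mathbf x)$. Define
$$R_k=k\,d(\mathbf m_k,\mathbf z),\qquad R_n^*=\max_{k\le n}R_k,\qquad Q_k=\Big(\sum_{i\le k}r^2(\mathbf x_i)\Big)^{1/2}.$$

When $\mathscr M$ is a manifold we also put
$$X_i=\mathbf{Log}_{\mathbf z}(\mathbf x_i),\qquad S_k=X_1+\dots+X_k,\qquad S_n^*=\max_{k\le n}|S_k|.$$
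In that case $|X_i|=r(\mathbf x_i)$. Moreover $\xi_{\mathbf y}(\mathbf x_i)=\langle u,X_i\rangle$, where $u$ is the unit vector at $\mathbf z$ pointing to $\mathbf y\neq\mathbf z$.

### 2.2 The Example of $\mathbb P(N)$

On the space $\mathbb P(N)$ of symmetric positive-definite matrices with the affine-invariant metric,
$$\mathbf m_k=\mathbf m_{k-1}^{1/2}\big(\mathbf m_{k-1}^{-1/2}\mathbf x_k\mathbf m_{k-1}^{-1/2}\big)^{1/k}\mathbf m_{k-1}^{1/2},\qquad |S_n|=\Big\|\sum_{i\le n}\log\big(\mathbf z^{-1/2}\mathbf x_i\mathbf z^{-1/2}\big)\Big\|_F .$$
So (2) controls a non-commutative recursion by a sum of i.i.d. symmetric matrices. The benchmark $|\bar X_n|$ is the error of the Log-Euclidean mean of the data, after they have been whitened by the unknown true mean.

### 2.3 Convergence Analysis

The geometry enters through the following proposition, which is proved in the appendix. Part (a) is deterministic.

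**Proposition 1.** *(a) Fix an integer $l\ge0$ and $q>0$. There are Borel functions $\theta_i=\theta_i(\mathbf x_1,\dots,\mathbf x_{i-1})\in[0,1]$, $i>l$, such that for every $k\geq l$ with $Q_k^2-Q_l^2\le q^2$,*
$$R_k\le R_l+q+\sum_{i=l+1}^k\theta_i\,\xi_{\mathbf m_{i-1}}(\mathbf x_i). \tag{4}$$
*(b) If $\mathbf x$ is integrable and $\mathbf z=\mathbf m$, then $\mathbf E\,\xi_{\mathbf y}\le0$ for every $\mathbf y$.*

We need two lemmas to estimate the sum in (4). Let $\zeta_1,\dots,\zeta_n$ be i.i.d., and let $(g_u)$ be a jointly measurable family of real functions. A *steered sum* of this family is a process
$$A_k=\sum_{i\le k}\theta_i\,g_{u_i}(\zeta_i),$$
where $\theta_i\in[0,1]$ and $u_i$ are measurable functions of $\zeta_1,\dots,\zeta_{i-1}$.

**Lemma 1.** *Let $\lambda>0$ and $K\ge1$, and suppose that $(\mathbf E\,e^{\lambda g_u(\zeta_1)})^n\le K$ for all $u$. Then every steered sum satisfies*
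$$\mathbf{Pr}\{\max_{k\le n}A_k>s\}\le Ke^{-\lambda s}.$$

*Proof.* For $\theta\in[0,1]$, Jensen's inequality gives $\mathbf E\,e^{\lambda\theta g_u}\le(\mathbf E\,e^{\lambda g_u})^\theta\le K^{1/n}$. Hence $e^{\lambda A_k}K^{-k/n}$ is a non-negative supermartingale starting at $1$. On the event in question its maximum exceeds $e^{\lambda s}/K$, and the maximal inequality gives the claim. ∎

The second lemma goes in the opposite direction, from a single tail probability to an exponential moment.

**Lemma 2.** *Let $W_k$ be a real random walk with i.i.d. steps of absolute value at most $2t$. Suppose that $\mathbf{Pr}\{\max_{k\le n}W_k>t\}\le\delta$, where $0<\delta<1$. Then*
$$(\mathbf E\,e^{\lambda W_1})^n\le4\delta^{-1/4}\qquad\text{for }\lambda=\frac{\log(1/\delta)}{4t}. \tag{5}$$

*Proof.* Let $\varphi=\mathbf E\,e^{\lambda W_1}$. We may assume $\varphi>1$. Let $T$ be the first $k$ with $W_k>t$, and let $\delta'=\mathbf{Pr}\{T\le n\}$. On $\{T\le n\}$ we have $W_T\le3t$, and on $\{T>n\}$ we have $W_n\le t$. Stopping the martingale $e^{\lambda W_k}\varphi^{-k}$ at $\min(T,n)$ gives
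$$1\le\delta'e^{3\lambda t}+(1-\delta')e^{\lambda t}\varphi^{-n}.$$
The right side increases with $\delta'$, so $\delta'$ may be replaced by $\delta$. With $\beta=\delta^{1/4}=e^{-\lambda t}$, the inequality becomes $1\le\beta+(1-\beta^4)\beta^{-1}\varphi^{-n}$. Therefore $\varphi^n\le\beta^{-1}(1+\beta+\beta^2+\beta^3)\le4/\beta$. ∎

By Lemma 1, if every member of a family obeys the exponential bound (5), then each of its steered sums satisfies
$$\mathbf{Pr}\{\max_{k\le n}A_k>17t\}\le4\delta^{-1/4}\delta^{17/4}=4\delta^4. \tag{6}$$

**Theorem 1.** *Let $\mathscr M$ be a Hadamard manifold. For every distribution of $\mathbf x$, every base point $\mathbf z$, every $n\ge1$ and every $t>0$,*
$$\mathbf{Pr}\{R_n^*>23t,\ S_n^*\le t\}\le8\,\mathbf{Pr}\{S_n^*>t\}^4, \tag{7}$$
$$\mathbf{Pr}\{R_n^*>23t\}\le2\,\mathbf{Pr}\{S_n^*>t\}, \tag{8}$$
$$\mathbf{Pr}\{d(\mathbf m_n,\mathbf z)>690\,t\}\le18\,\mathbf{Pr}\{|S_n|/n>t\}. \tag{9}$$
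*Consequently, for every non-decreasing $\Phi:[0,\infty)\to[0,\infty)$,*
$$\mathbf E\,\Phi\big(d(\mathbf m_n,\mathbf z)\big)\le18\,\mathbf E\,\Phi\big(690\,|S_n|/n\big).$$

*Proof.* If $\mathbf{Pr}\{S_n^*>t\}\ge1/2$, then (7) and (8) are trivial. Otherwise, take any $\delta$ with $\mathbf{Pr}\{S_n^*>t\}<\delta\le1/2$. Put
$$G=\{S_n^*\le t\},\qquad B=\{r(\mathbf x_i)\le2t\text{ for all }i\le n\},$$
and write $\mathbf{Pr}_B$ for probability conditional on $B$. Under $\mathbf{Pr}_B$ the samples are still i.i.d. Since $G\subset B$, we have $\mathbf{Pr}_B(G)\ge\mathbf{Pr}(G)\ge1-\delta$.

For each tangent vector $u$ with $|u|\le1$, Lemma 2 therefore applies under $\mathbf{Pr}_B$ to the walk $\langle u,S_k\rangle$. So (6) holds under $\mathbf{Pr}_B$ for the family of functions $\langle u,\mathbf{Log}_{\mathbf z}(\cdot)\rangle$, $|u|\le1$. This family contains every $\xi_{\mathbf y}$. We apply (6) to two steered sums.

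The first controls $Q_n$. Let $u_i=-S_{i-1}/t$ if $|S_{i-1}|\le t$, and $u_i=0$ otherwise. Put $A_k=\sum_{i\le k}\langle u_i,X_i\rangle$. On $G$,
$$Q_n^2=|S_n|^2-2\sum_{i\le n}\langle S_{i-1},X_i\rangle\le t^2+2tA_n .$$
Thus $Q_n\le6t$ on $G\cap\{A_n\le17t\}$.

The second, $A'_k$, is the sum in (4) with $l=0$ and $q=6t$. If $Q_n\le6t$ and $\max_{k\le n}A_k'\le17t$, then $R_n^*\le23t$.

It follows that on $G\cap\{R_n^*>23t\}$ one of the two steered sums exceeds $17t$. This event is contained in $B$, so its probability is at most its $\mathbf{Pr}_B$-probability, which is at most $8\delta^4$. Letting $\delta$ decrease to $\mathbf{Pr}\{S_n^*>t\}$ proves (7). Inequality (8) follows because $\delta+8\delta^4\le2\delta$ for $\delta\le1/2$.

Montgomery-Smith's inequality ([8]; see [9, Theorem 1.1.5]) states that sums of i.i.d. vectors satisfy $\mathbf{Pr}\{S_n^*>30s\}\le9\,\mathbf{Pr}\{|S_n|>s\}$ for all $s>0$. Together with (8), this gives (9). The last assertion follows by integrating over the level sets of $\Phi$. ∎

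The estimator entered this proof only through (4). We may therefore freeze $\mathbf x_1,\dots,\mathbf x_l$ and apply the same argument to the next $n$ samples, using (4) with this value of $l$. The result is
$$\mathbf{Pr}\Big\{\max_{l<k\le l+n}R_k>R_l+23t\Big\}\le2\,\mathbf{Pr}\{S_n^*>t\}. \tag{10}$$

### 2.4 General Hadamard Spaces

A singular space has no tangent vector space in which to form $S_n$. Real random walks can take its place.

**Theorem 2.** *Let $\mathscr M$ be a Hadamard space, $n\ge1$ and $t>0$.*

*(a) For every distribution and every base point,*
$$\mathbf{Pr}\{R_n^*>18t\}\le2\sup_{\mathbf y}\mathbf{Pr}\Big\{Q_n>t\ \text{ or }\ \max_{k\le n}\sum_{i\le k}\xi_{\mathbf y}(\mathbf x_i)>t\Big\}.$$

*(b) Let $\mathbf x$ be integrable and $\mathbf z=\mathbf m$. Put*
$$\Delta_n(t)=\sup\mathbf{Pr}\{\max_{k\le n}|Y_1+\dots+Y_k|>t\},$$
*where the supremum is over i.i.d. real variables $Y_i$ of mean zero such that $|Y_i|$ has the law of $d(\mathbf x,\mathbf m)$. Then*
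$$\mathbf{Pr}\{R_n^*>23t\}\le2\Delta_n(t).$$

The real line is itself a Hadamard space. So, given the law of $d(\mathbf x,\mathbf m)$, the supremum of $\mathbf{Pr}\{R_n^*>t\}$ over all spaces and distributions lies between $\Delta_n(t)$ and $2\Delta_n(t/23)$.

*Proof.* In both parts we may assume that the supremum is less than $1/2$. Take any $\delta\le1/2$ larger than it, and let $B$ be as in the proof of Theorem 1. It suffices to prove the bound $2\delta$.

(a) The complement of each event in the supremum lies in $B$, so each of these events has $\mathbf{Pr}_B$-probability at most $\delta$. By Lemma 2, (6) holds under $\mathbf{Pr}_B$ for the family $(\xi_{\mathbf y})$. Now (4) with $l=0$ and $q=t$ gives
$$\mathbf{Pr}\{R_n^*>18t\}\le\mathbf{Pr}\{Q_n>t\}+4\delta^4\le2\delta.$$

(b) Since $\mathbf E\,\xi_{\mathbf y}\le0\le\mathbf E\,r$, some convex combination $\eta_{\mathbf y}$ of $\xi_{\mathbf y}$ and $r$ has mean zero. It satisfies $-r\le\xi_{\mathbf y}\le\eta_{\mathbf y}\le r$. Adjoin independent variables $U_i$, uniform on $[-1,1]$, and define
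$$Y_i^{\mathbf y}=\begin{cases}r(\mathbf x_i)&\text{if }U_i\,r(\mathbf x_i)\le\eta_{\mathbf y}(\mathbf x_i),\\-r(\mathbf x_i)&\text{otherwise.}\end{cases}$$
Then $|Y_i^{\mathbf y}|=r(\mathbf x_i)$ and $\mathbf E[Y_i^{\mathbf y}\mid\mathbf x_i]=\eta_{\mathbf y}(\mathbf x_i)$. In particular, these variables are admissible in the definition of $\Delta_n$.

The event that their first $n$ partial sums stay in $[-t,t]$ lies in $B$ and has probability at least $1-\delta$. By Lemma 2, the variables $uY_1^{\mathbf y}$, $u\in[-1,1]$, obey (5) under $\mathbf{Pr}_B$. Conditioning on $B$ does not change the law of the $U_i$ given the samples. Hence, by the conditional Jensen inequality,
$$\mathbf E_B\,e^{\lambda\xi_{\mathbf y}(\mathbf x_1)}\le\mathbf E_B\,e^{\lambda\eta_{\mathbf y}(\mathbf x_1)}\le\mathbf E_B\,e^{\lambda Y_1^{\mathbf y}},$$
so every $\xi_{\mathbf y}$ obeys (5) as well.

Now fix one point $\mathbf y_0$, and define $G$, $A_k$ and $A'_k$ as in the proof of Theorem 1, with $X_i=Y_i^{\mathbf y_0}$. We have just shown that (6) applies to both steered sums. The identity for $Q_n^2$ remains valid because $|X_i|=r(\mathbf x_i)$. As before, $\mathbf{Pr}\{R_n^*>23t\}\le\delta+8\delta^4\le2\delta$. ∎

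For bounded data, Proposition 1 also gives sharp leading constants. With $\mathbf z=\mathbf m$, put
$$\sigma^2=\mathbf E\,r^2,\qquad v=\sup_{\mathbf y}\mathbf E\,\xi_{\mathbf y}^2\le\sigma^2 .$$
On a manifold, $\sigma^2$ is the trace of the covariance of $\mathbf{Log}_{\mathbf m}(\mathbf x)$ and $v$ is its largest eigenvalue.

**Theorem 3.** *Let $\mathscr M$ be a Hadamard space, and suppose that $d(\mathbf x,\mathbf m)\le D$ almost surely, where $D>0$. For every $L>0$, with probability at least $1-2e^{-L}$,*
$$d(\mathbf m_n,\mathbf m)\le\frac{R_n^*}{n}\le\frac{\sigma}{\sqrt n}+\sqrt{\frac{2vL}{n}}+\frac Dn\Big(\sqrt{\frac L2}+\frac L3\Big).$$

*Proof.* Put $q=\sigma\sqrt n+D\sqrt{L/2}$. The variables $r^2(\mathbf x_i)$ lie in $[0,D^2]$ and have variance at most $D^2\sigma^2$. By the scalar Bernstein inequality, with probability at least $1-e^{-L}$,
$$Q_n^2\le n\sigma^2+D\sigma\sqrt{2nL}+D^2L/3\le q^2.$$
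Since $\mathbf E\,\xi_{\mathbf y}\le0$ and $|\xi_{\mathbf y}|\le D$, the exponential series gives
$$\log\mathbf E\,e^{\lambda\xi_{\mathbf y}}\le\frac{\lambda^2v}{2(1-\lambda D/3)}\qquad(0<\lambda<3/D).$$
Apply Lemma 1 and optimize over $\lambda$, as in the scalar inequality. This shows that a steered sum of $(\xi_{\mathbf y})$ exceeds $\sqrt{2nvL}+DL/3$ by time $n$ with probability at most $e^{-L}$. Now use (4) with $l=0$. ∎

Neither of the first two coefficients can be lowered, even in Euclidean space. This follows from the central limit theorem, applied to isotropic laws in high dimension for the first coefficient, and on the line with large $L$ for the second.

### 2.5 Almost Sure Rates

Call a positive sequence $(b_n)$ *regular* if $b_n/\sqrt n$ increases to infinity and $b_n/n$ is non-increasing. For such a sequence, and for $\mathbf z=\mathbf m$, put
$$V_n=\frac n{b_n^2}\sup_{\mathbf y}\mathbf E\big[\xi_{\mathbf y}^2\,\mathbf 1_{\{r\le b_n\}}\big],\qquad \alpha_0=\inf\Big\{\alpha>0:\sum_n\frac1n\,e^{-\alpha^2/(2V_n)}<\infty\Big\}.$$
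Terms with $V_n=0$ are read as zero, and $\inf\emptyset=\infty$.

**Theorem 4.** *Let $\mathscr M$ be a Hadamard space, let $\mathbf x$ be integrable, and let $\mathbf z=\mathbf m$. If $(b_n)$ is regular and $\sum_n\mathbf{Pr}\{r\ge b_n\}<\infty$, then almost surely*
$$\limsup_{n\to\infty}\frac{n\,d(\mathbf m_n,\mathbf m)}{b_n}\le\alpha_0 .$$

*Proof.* We may assume that $\alpha_0<\infty$ and that $r$ is not almost surely zero.

*Truncated moments.* Put $b_0=0$ and $p_k=\mathbf{Pr}\{b_{k-1}<r\le b_k\}$. The hypothesis gives $\sum_kkp_k<\infty$. Define
$$\nu_n=n\,\mathbf E\min(r/b_n,1)^2,\qquad \tau_n=n\,\mathbf E\min(r/b_n,1)^3 .$$
The quantity $n\min(b_k/b_n,1)^2$ is at most $k$, and it tends to zero as $n\to\infty$ for fixed $k$. By dominated convergence, $0<\tau_n\le\nu_n\to0$. Also,
$$\sum_n\frac{\tau_n}n\le\sum_kp_k\Big(k+\sum_{n>k}(k/n)^{3/2}\Big)\le3\sum_kkp_k<\infty. \tag{11}$$
For $0<\varepsilon<1$, splitting at $r=b_n$ gives
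$$\frac n{b_n}\mathbf E\big[r\,\mathbf 1_{\{r>\varepsilon b_n\}}\big]\le\frac{\nu_n}\varepsilon+\sum_{k>n}kp_k\longrightarrow0. \tag{12}$$

*A deviation bound.* Fix $\kappa>1$, $\alpha>\kappa\alpha_0$ and $0<\varepsilon<\min(1,\alpha/4)$, and let $n$ be large. If $Q_n>\varepsilon b_n$, then $\sum_{i\le n}\min(r(\mathbf x_i)/b_n,1)^2>\varepsilon^2$. This sum has mean $\nu_n\le\varepsilon^2/2$ and variance at most $\tau_n$. Hence
$$\mathbf{Pr}\{Q_n>\varepsilon b_n\}\le4\varepsilon^{-4}\tau_n.$$

On $\{Q_n\le\varepsilon b_n\}$ every sample has $r(\mathbf x_i)\le\varepsilon b_n$. On this event (4) gives $R_n^*/b_n\le\varepsilon+\max_{k\le n}A_k$, where $A_k$ is a steered sum of the functions
$$g_{\mathbf y}=b_n^{-1}\xi_{\mathbf y}\mathbf 1_{\{r\le\varepsilon b_n\}}.$$
By Proposition 1(b) and (12), $n\,\mathbf E\,g_{\mathbf y}\le\varepsilon$ for all $\mathbf y$. Moreover $|g_{\mathbf y}|\le\varepsilon$, $n\,\mathbf E\,g_{\mathbf y}^2\le V_n$ and $n\,\mathbf E|g_{\mathbf y}|^3\le\tau_n$. Taylor's formula therefore yields
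$$(\mathbf E\,e^{\lambda g_{\mathbf y}})^n\le\exp\big(\lambda\varepsilon+\lambda^2V_n/2+\lambda^3e^{\lambda\varepsilon}\tau_n/6\big).$$
Choose $\lambda=\min\{\alpha/V_n,\ \log(1/\tau_n)/(2\varepsilon)\}$. The second term in the exponent is then at most $\lambda\alpha/2$. The third is $O(\tau_n^{1/2}\log^3(1/\tau_n))$, so it is at most $1$ for large $n$. By Lemma 1,
$$\mathbf{Pr}\{\max_{k\le n}A_k>\alpha+\varepsilon\}\le e^{1-\lambda\alpha/2}\le e\big(e^{-\alpha^2/(2V_n)}+\tau_n^{\alpha/(4\varepsilon)}\big).$$
Altogether, for large $n$,
$$\mathbf{Pr}\{R_n^*>(\alpha+2\varepsilon)b_n\}\le e^{1-\alpha^2/(2V_n)}+(e+4\varepsilon^{-4})\tau_n. \tag{13}$$

*Blocking.* Let $n_j=\lceil\kappa^j\rceil$. For large $j$ and $n_j\le n<n_{j+1}$, we have $1\le b_n/b_{n_j}\le n/n_j\le\kappa^2$. This implies $\tau_{n_j}\le\kappa^4\tau_n$ and $V_{n_j}\le\kappa^2V_n$. The sum of $1/n$ over such a block tends to $\log\kappa>0$. By (11) and because $\alpha/\kappa>\alpha_0$, the right side of (13) is summable along $(n_j)$.

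By the Borel–Cantelli lemma, almost surely $R^*_{n_j}\le(\alpha+2\varepsilon)b_{n_j}$ for all large $j$. Since $\limsup_j b_{n_{j+1}}/b_{n_j}\le\kappa$, we obtain $\limsup_n R_n/b_n\le\kappa(\alpha+2\varepsilon)$. Let $\varepsilon\downarrow0$, then $\alpha\downarrow\kappa\alpha_0$, then $\kappa\downarrow1$. ∎

**Corollary 1.** *Let $\mathbf x$ be an integrable random point of a Hadamard space.*

*(a) If $\sigma^2<\infty$, then almost surely*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;d(\mathbf m_n,\mathbf m)\le\sqrt v .$$

*(b) Let $1\le p<2$. Then $n^{1-1/p}d(\mathbf m_n,\mathbf m)\to0$ almost surely if and only if $\mathbf E\,d^p(\mathbf x,\mathbf m)<\infty$.*

*Proof.* (a) Theorem 4 applies to $b_n=\sqrt{2n\log\log(n+16)}$. Here $V_n\le v/(2\log\log(n+16))$, so $\alpha_0\le\sqrt v$.

(b) Suppose that $\mathbf E\,r^p<\infty$. Theorem 4 applies to $b_n=n^{1/p}$, and
$$\sum_n\frac{V_n}n\le\mathbf E\Big[r^2\sum_{n\ge \max(1,r^p)}n^{-2/p}\Big]\le C_p\,\mathbf E\,r^p<\infty .$$
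Since $e^{-\alpha^2/(2V_n)}\le2V_n/\alpha^2$, we get $\alpha_0=0$.

Conversely, $d(\mathbf m_{k-1},\mathbf x_k)=k\,d(\mathbf m_{k-1},\mathbf m_k)$, so the triangle inequality gives $r(\mathbf x_k)\le R_k+3R_{k-1}$ for $k\ge2$. The stated convergence thus forces $r(\mathbf x_k)/k^{1/p}\to0$ almost surely. The second Borel–Cantelli lemma gives $\mathbf E\,r^p<\infty$. ∎

On a manifold the rates can again be compared directly with the Euclidean ones.

**Theorem 5.** *Let $\mathscr M$ be a Hadamard manifold, and let $(b_n)$ be any positive non-decreasing sequence tending to infinity. For every distribution and every base point, almost surely*
$$\limsup_{n\to\infty}\frac{n\,d(\mathbf m_n,\mathbf z)}{b_n}\le138\,\limsup_{n\to\infty}\frac{|S_n|}{b_n}.$$
*If $(b_n)$ is regular, $\mathbf x$ is integrable and $\mathbf z=\mathbf m$, the constant $138$ can be replaced by $1$.*

*Proof.* By the zero-one law, $\Lambda=\limsup|S_n|/b_n$ is almost surely constant. Suppose that $\Lambda<\Lambda'<\infty$. For large $j$ let $n_j=\max\{n:b_n\le2^j\}$, and call $(n_{j-1},n_j]$ the $j$th block. The events
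$$\Big\{\max_{n_{j-1}<k\le n_j}|S_k-S_{n_{j-1}}|>\tfrac32\Lambda'2^j\Big\},$$
indexed by the non-empty blocks, are independent. Almost surely only finitely many occur, so their probabilities are summable.

By (10) and the Borel–Cantelli lemma, almost surely $R_k\le R_{n_{j-1}}+\frac{69}2\Lambda'2^j$ throughout the $j$th block, for all large $j$. Summing over blocks gives $R_k\le69\Lambda'2^j+O(1)$ on the $j$th block. There $b_k>2^{j-1}$, and the first assertion follows.

For the second assertion, suppose first that $\sum_n\mathbf{Pr}\{r\ge b_n\}=\infty$. For every positive integer $K$ we have $Kb_n\le b_{K^2n}$. By monotonicity, $\sum_n\mathbf{Pr}\{r\ge Kb_n\}=\infty$ as well. Then $\limsup|X_n|/b_n=\infty$, so $\Lambda=\infty$ and there is nothing to prove.

Suppose now that the series converges. Proposition 1(b), applied to opposite directions, gives $\mathbf EX_1=0$. Einmahl and Li [10, Theorem 5] prove that $\limsup|S_n|/b_n\ge\alpha_0$ almost surely for centered i.i.d. vectors, whenever $(b_n)$ is regular and $\sum_n\mathbf{Pr}\{|X_1|\ge b_n\}<\infty$. Their $\alpha_0$ is formed from $\sup_{|u|\le1}\mathbf E[\langle u,X_1\rangle^2\mathbf 1_{\{|X_1|\le b_n\}}]$, and so coincides with ours. Theorem 4 completes the proof. ∎

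The constant $1$ is optimal, since the two upper limits coincide when $\mathscr M$ is flat.

## 3 Related Work

The bound (1) is due to Sturm [2], who also proved the strong law for bounded samples. The proof in [1] compares one update with its Euclidean model in the tangent space, and that comparison is our starting point. Yokota [11] proved the strong law under a first moment, which is the case $p=1$ of Corollary 1(b). Pischke [6] recently gave a quantitative version of it, whose bound on $\mathbf{Pr}\{\sup_{k\ge n}d(\mathbf m_k,\mathbf m)>\varepsilon\}$ decays at best like $n^{-1/4}$. Samples from Kronecker systems are treated in [12], and positive upper curvature bounds in [5, 11, 13]. We do not address those two settings.

The closest finite-sample results are the concentration inequalities of Funano [3] and of Brunel and Serres [4, 5]. For data in a ball of radius $D$, the Bernstein bound in [4, Corollary 3.8] has the form
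$$\frac{\sigma}{\sqrt n}+O\Big(\sigma\sqrt{\frac Ln}+\frac{DL}n\Big)$$
at confidence $1-e^{-L}$. Theorem 3 replaces $\sigma$ by $\sqrt v$ in the deviation term. For isotropic data on a manifold, this gains the square root of the dimension in that term. The sub-Gaussian bound in [4] also separates the two terms, but it assumes sub-Gaussian concentration of all Lipschitz functions of a sample.

To our knowledge, a comparison with the Euclidean error tail of each individual distribution is new. So are the almost sure rates of Theorems 4 and 5 in this generality, although laws of the iterated logarithm are classical for smooth finite-dimensional stochastic approximation [14].

Several of our tools come from the linear theory. The square-root potential in the appendix is adapted from the minimax strategy for online linear optimization in [15]. The passage from such pathwise inequalities to martingale tail bounds is developed in [16]. Lemma 2 is a first-passage argument in the manner of Hoffmann-Jørgensen [17], and (7) is modeled on Burkholder's distribution function inequalities [18]. The constant $\alpha_0$ and the truncation and blocking scheme of Theorem 4 follow [10].

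## 4 Examples

We now show that the constant one in (1) is peculiar to the exponent $2$.

**Theorem 6.** *For every $p>0$ with $p\ne2$, there is a finitely supported distribution on $\mathbb P(2)$ for which*
$$\mathbf E\,d^p(\mathbf m_3,\mathbf m)>\mathbf E\,|\bar X_3|^p .$$

*Proof.* The space $\mathbb P(2)$ is isometric to $\mathbb H\times\mathbb R$, where $\mathbb H$ is a hyperbolic plane of constant curvature. The recursion acts on each factor separately. Fix $\mathbf o\in\mathbb H$ and let $\mathbf z=(\mathbf o,0)$. We specify $\mathbf x$ through a centered law for $\mathbf{Log}_{\mathbf z}(\mathbf x)$. The convex Fréchet function then has zero gradient at $\mathbf z$, so $\mathbf m=\mathbf z$.

*Reduction to a tripod.* Let $e_0,e_1,e_2$ be distinct unit vectors at $\mathbf o$. Let $\mathscr T$ be the metric tree consisting of the three half-lines $\{se_j:s\ge0\}$. Define $f_h:\mathscr T\to\mathbb H$ by $f_h(se_j)=\mathbf{Exp}_{\mathbf o}(hse_j)$. By the hyperbolic law of cosines,
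$$h^{-1}d(f_ha,f_hb)\to d_{\mathscr T}(a,b)\qquad(h\to\infty).$$
Let $c_k$ be the recursive means of points $a_1,a_2,a_3$ in $\mathscr T$, and let $c_k^h$ be those of their images in $\mathbb H$. We claim that $d(c_k^h,f_hc_k)=o(h)$.

This is clear for $k=1$. For the inductive step, apply (3) to the geodesic from $c^h_{k-1}$ to $f_ha_k$ and the point $f_hc_k$, with $t=1/k$. Put $\ell=d_{\mathscr T}(c_{k-1},a_k)$. After division by $h^2$, the right side tends to
$$(1-t)t^2\ell^2+t(1-t)^2\ell^2-t(1-t)\ell^2=0,$$
which proves the claim. Hence $3\,d(c_3^h,\mathbf o)/h$ tends to $R^{\mathscr T}:=3\,d_{\mathscr T}(c_3,0)$.

*The case $p<2$.* Choose the $e_j$ with $e_0+e_1+e_2=0$. Let $\mathbf{Log}_{\mathbf z}(\mathbf x)$ be uniform on the three vectors
$$h(e_0,L),\qquad h(e_1,2L),\qquad h(e_2,-3L).$$
The last coordinate of $S_3$ is $hLZ$ for an integer $Z$. It vanishes exactly when the three samples are distinct, which has probability $2/9$. On that event $S_3=0$, whereas $c_2=0$ and $R^{\mathscr T}=1$.

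Off that event, both $R_3/h$ and $|S_3|/h$ lie between $L|Z|$ and $(L^2Z^2+9)^{1/2}$, with $|Z|\ge1$. Their $p$th powers differ by $O(L^{p-2})$. Thus
$$\lim_{h\to\infty}h^{-p}\,\mathbf E\big[R_3^p-|S_3|^p\big]=\tfrac29+O(L^{p-2}),$$
which is positive for large $L$.

*The case $p>2$.* Here we use only the factor $\mathbb H$. Let $e_0=(1,0)$ and $e_{1,2}=(-\cos\omega,\pm\sin\omega)$. For large $L$ and small $\omega>0$, put
$$\eta=L^{-p/2},\qquad s=\cos\omega-\frac{2\eta L}{1-\eta}\in(0,1).$$
Let $h^{-1}\mathbf{Log}_{\mathbf z}(\mathbf x)$ take the values $Le_0,\ se_0,\ e_1,\ e_2$ with probabilities $\eta,\ \frac{1-\eta}2,\ \frac{1-\eta}4,\ \frac{1-\eta}4$. This law is centered.

Let $h\to\infty$ and then $\omega\to0$. The quantity $h^{-p}\mathbf E[R_3^p-|S_3|^p]$ tends to $\mathbf E\,\Gamma$, where $\Gamma=(R^{\mathscr T})^p-|W|^p$ and $W$ is the sum of the corresponding real values among $L,s,-1,-1$. There are three possibilities.

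1. If $e_1$ and $e_2$ do not both occur, the samples lie on one line of $\mathscr T$, and $\Gamma=0$.
2. If both occur and $Le_0$ does not, then $\Gamma\ge-3^p$.
3. If the samples are $e_1,e_2,Le_0$ in some order, then $W=L-2$. We have $R^{\mathscr T}=L$ when $Le_0$ comes last, and $R^{\mathscr T}=L-2$ otherwise.

Consequently,
$$\mathbf E\,\Gamma\ge\frac{\eta(1-\eta)^2}8\big(L^p-(L-2)^p\big)-3^p .$$
The first term grows like $L^{p/2-1}$. It remains to choose $L$ large, then $\omega$ small, and then $h$ large. ∎

In the first example, $\bar X_3=0$ and $\mathbf m_3\ne\mathbf m$ with probability $2/9$. So no inequality $d(\mathbf m_n,\mathbf m)\le C|\bar X_n|$ can hold sample by sample.

## 5 Conclusions

On a Hadamard manifold, the error tail of the recursive Fréchet mean is bounded by that of the Euclidean sample mean of the lifted data, up to universal constants. The same is true of almost sure rates, with constant one for regular normalizations. In arbitrary Hadamard spaces, the real line is the worst case, up to constants, for a given law of the distance to the mean. We have not optimized the constants in Theorem 1. Theorem 6 shows that the two constants in (2) cannot both be one.

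## APPENDIX

Besides (3), the proof of Proposition 1 uses two standard facts about Hadamard spaces. The first is the law of cosines [7, Chapter II.1], which in our notation reads
$$d^2(\mathbf y,\mathbf x)\ge r^2(\mathbf y)+r^2(\mathbf x)-2r(\mathbf y)\,\xi_{\mathbf y}(\mathbf x). \tag{14}$$
The second is the first variation formula [7, II.3.6]. If $\gamma$ is the unit-speed geodesic from $\mathbf z$ to $\mathbf y\ne\mathbf z$, then
$$\lim_{h\downarrow0}\frac{d^2(\gamma(h),\mathbf x)-d^2(\mathbf z,\mathbf x)}h=-2\,\xi_{\mathbf y}(\mathbf x). \tag{15}$$

*Proof of Proposition 1.* (a) Write $s=r(\mathbf m_{i-1})$, $r_i=r(\mathbf x_i)$, $a_i=\xi_{\mathbf m_{i-1}}(\mathbf x_i)$ and $t=1/i$. Substituting (14) into (3) gives
$$d^2(\mathbf m_i,\mathbf z)\le(1-t)^2s^2+2t(1-t)s\,a_i+t^2r_i^2 .$$
Multiplying by $i^2$, we obtain
$$R_i^2\le R_{i-1}^2+2R_{i-1}a_i+r_i^2, \tag{16}$$
which is the metric form of [1, Proposition 1].

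For those $i\ge l$ with $Q_i^2-Q_l^2\le q^2$, define
$$\rho_i=\big(R_i^2+q^2-(Q_i^2-Q_l^2)\big)^{1/2}\ge R_i .$$
Put $\theta_{i+1}=R_i/\rho_i$ if $\rho_i$ is defined and positive, and $\theta_{i+1}=0$ otherwise. Then $\theta_{i+1}\in[0,1]$ is a Borel function of $\mathbf x_1,\dots,\mathbf x_i$.

Suppose that $Q_k^2-Q_l^2\le q^2$, and let $l<i\le k$. In passing from $R_i^2$ to $\rho_i^2$, the term $r_i^2$ in (16) cancels, leaving
$$\rho_i^2\le\rho_{i-1}^2+2\rho_{i-1}\theta_ia_i.$$
If $\rho_{i-1}>0$, then
$$2\rho_{i-1}\rho_i\le\rho_{i-1}^2+\rho_i^2\le2\rho_{i-1}(\rho_{i-1}+\theta_ia_i),$$
so $\rho_i\le\rho_{i-1}+\theta_ia_i$. If $\rho_{i-1}=0$, then $\rho_i=\theta_i=0$ and the same inequality holds. Summing over $i$ and using $R_k\le\rho_k$ and $\rho_l\le R_l+q$ proves (4).

(b) The case $\mathbf y=\mathbf m$ is trivial. Otherwise, the difference quotient in (15) has non-negative expectation, because $\mathbf z=\mathbf m$ is the minimizer. Its absolute value is at most $2r(\mathbf x)+h$. Dominated convergence gives $\mathbf E\,\xi_{\mathbf y}\le0$. ∎
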